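# A sharp threshold for efficient structured output learning with missing labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many labels may be missing before learning a structured predictor on the pixel grid becomes computationally infeasible. The labels follow a conditional random field with tractable inference, and the choice of annotated pixels may depend on the input in an unknown way. The answer is the site percolation threshold $q_c\approx0.593$. At missing rates below $q_c$, convex optimization approaches the Bayes risk of every additive loss in polynomial time. Above $q_c$, polynomially many examples still suffice, but under standard cryptographic assumptions there are fields on which no efficient learner beats guessing. With quasi-polynomial weights this holds for independently missing labels. With polynomial weights it holds for an annotation process within a factor $1+o(1)$ of independent, although the same instances are easy once the annotation probabilities are disclosed.

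**Keywords:** missing labels, structured output learning, computational threshold, percolation

## 1. Introduction

This paper asks when structured predictors can be learned efficiently from partial annotations. Antoniuk et al. (2015) proved that dropping the missing labels from an additive loss is statistically consistent, provided that the labels and the choice of annotated parts are independent given the input. Their learner need not know how the annotated parts were chosen, so the mechanism is ignorable in the spirit of Rubin (1976). Their result does not bound the computation. The ramp loss is non-convex, and the additive surrogate needs a function class able to express the Bayes decision at each part separately. Later convex losses for Markov networks (Franc and Yermakov, 2021; Franc et al., 2022) reweight the annotated terms, which brings the annotation probabilities back.

We show that, on the pixel grid, ignoring the mechanism is compatible with efficient learning up to the percolation threshold and not beyond it. Section 2 defines the learning problem and Section 3 the annotation process. Section 4 states the main theorem and gives the algorithm. Section 5 proves two matching lower bounds, which apply to all polynomial-time algorithms and hence to every surrogate loss. Their main tool is an encoding of an arbitrary computation into nearest-neighbour constraints, over a fixed label set, that stays hidden whenever the missing pixels percolate. Section 6 concludes.

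The closest learning results differ from ours as follows. Goel et al. (2019) learn Ising models with independently missing entries, at known or common rates and at a cost exponential in the interaction strength. Moitra et al. (2021) prove cryptographic hardness when a chosen set of nodes is never observed, whereas here every label and every edge is observed with constant probability. Verchand et al. (2026) find computational gaps, for restricted families of algorithms, when data are missing not at random. Robins and Ritov (1997) show that ignoring the mechanism can fail statistically in nonparametric models, whereas our failure is purely computational. Kumar et al. (2026) relate learnability to error-correction thresholds in a local statistical query model.

The algorithm builds on pseudo-likelihood (Besag, 1975). Combining non-abelian groups with planar percolation to hide a computation is an idea from secure multiparty computation (Sun et al., 2008; Desmedt et al., 2012). Our encoding is also a classical relative of the gauge codes of Kitaev (2003), and Stace et al. (2009) tied the loss threshold of the surface code to percolation.

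## 2. Setting

Section 2.1 introduces the models and Section 2.2 the learning task. We write TV for total variation distance. A quantity is *negligible* if it is smaller than every inverse polynomial in the size parameter $\lambda$. We suppress rounding and sampling errors that can be made exponentially small in polynomial time.

### 2.1. Structured predictors on the grid

Let $\mathcal V$ be the pixels of an $n\times n$ image, and let $\mathcal E$ be the pairs of pixels sharing a side. The label set $\mathcal Y$ and the decision set $\mathcal T$ are finite and do not depend on $\lambda$.

**Definition 1** *A grid model specifies, for each $\lambda$, a side $n\ge2$, a dimension $d$ and a set $\mathcal X$ of bit strings, with $n$, $d$ and the string lengths polynomial in $\lambda$. For $e\in\mathcal E$ it specifies constraints $\kappa_e(x,y_e)\in\{0,1\}$ and rational features $\Psi_e(x,y_e)\in[-1,1]^d$, computable in polynomial time. A labelling is admissible if it satisfies all constraints, and every input must have an admissible labelling. With $\Psi=\sum_e\Psi_e$, put*

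$$p_w(y\mid x)=\frac{\exp\langle w,\Psi(x,y)\rangle}{Z(w,x)}\prod_{e\in\mathcal E}\kappa_e(x,y_e).\tag{1}$$

*The model is tractable if $\log Z(w,x)$ can be computed within $2^{-s}$, and $p_w(\cdot\mid x)$ sampled within TV distance $2^{-s}$, in time polynomial in $\lambda$, $s$ and the bit length of $w$.*

The input has an arbitrary distribution $p(x)$. The labels follow $p_{w^*}(y\mid x)$ for an unknown $w^*\in\mathcal W=[-B,B]^d$, where $B\ge2$. Given single label losses $\ell_v\colon\mathcal Y\times\mathcal T\to[0,1]$, a possibly randomized predictor $h$ has risk

$$R(h)=\frac1{|\mathcal V|}\sum_{v\in\mathcal V}\mathbb E\,\ell_v(y_v,h_v(x)).$$

The Bayes risk $R_*$ is the infimum over all $h$.

A parameter $w$ yields a predictor $h_w$, which draws $s$ labellings from $p_w(\cdot\mid x)$ and minimizes their average loss at each pixel. Each average deviates from its mean by at most $1/(2\sqrt s)$ in expectation. Therefore

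$$R(h_w)-R_*\le\frac2{|\mathcal V|}\sum_v\mathbb E_x\,\mathrm{TV}\big(p_w(y_v\mid x),p_{w^*}(y_v\mid x)\big)+\frac{|\mathcal T|}{\sqrt s}.\tag{2}$$

### 2.2. Efficient learning with missing labels

A *mask* $z\in\{0,1\}^{\mathcal V}$ has $z_v=1$ at annotated pixels and $z_v=0$ at missing ones. The annotation $a=\alpha(y,z)$ consists of $z$ and the labels of the annotated pixels.

A learner knows the model and receives $\lambda$, $B$, $\epsilon\in(0,1/2)$ and independent examples $(x,a)$. It outputs a predictor $h$ in the form of a randomized circuit. It *succeeds* if $\mathbb E R(h)\le R_*+\epsilon$ for every $p(x)$ and every $w^*\in\mathcal W$.

Time polynomial in $B$ corresponds to a margin or norm assumption. Time polynomial in $\log B$ requires no such assumption, and is what convex programming achieves with complete annotations.

## 3. Model of the annotation process

As in Antoniuk et al. (2015), we assume

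$$p(y,z\mid x)=p_{w^*}(y\mid x)\,p(z\mid x).\tag{3}$$

We call $p(z\mid x)$ the *mechanism*. Let $\mu_q$ be the law under which labels are missing independently with probability $q$.

**Definition 2** *A mechanism is $q$-dominated if, for every $x$, its set of missing pixels is stochastically dominated by that of $\mu_q$.*

By sequential coupling, this holds whenever $p(z_v=0\mid x,z_{\mathcal V\setminus\{v\}})\le q$ for all $v$, $x$ and $z$.

A *hole* is a connected component of missing pixels, where pixels are adjacent if they share a side. A *patch* is a connected component of annotated pixels, where pixels are adjacent if they share a corner. Let $q_c$ be the critical probability of site percolation on $\mathbb Z^2$. We use the following classical facts (Russo, 1981; Kesten, 1982, Chapter 3 and Theorem 5.1). For $q\ne q_c$ there are $C_q,c_q>0$ such that, under $\mu_q$, for every pixel $v$ and every $s\ge1$,

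$$\mathbb P(v\text{ lies in a hole of at least }s\text{ pixels})\le C_qe^{-c_qs}\qquad\text{if }q<q_c,\tag{4}$$

$$\mathbb P(v\text{ lies in a patch of at least }s\text{ pixels})\le C_qe^{-c_qs}\qquad\text{if }q>q_c.\tag{5}$$

**Example application** In image segmentation, suppose that a tool selects each pixel for annotation independently with probability $1/2$. The annotator then labels further pixels, chosen from the image by an unknown rule, and the data set does not record which pixels the tool selected. The annotation probabilities are unknown and input dependent, but the mechanism is $1/2$-dominated. Our algorithm applies whenever the tool's selection probability exceeds $1-q_c\approx0.407$.

## 4. The threshold theorem

One lower bound assumes that one-way functions exist. The other assumes hardness of *learning parity with noise* (LPN), in the following form. For some constant $\tau\in(0,1/2)$ and a uniform secret $k\in\mathbb F_2^\lambda$, no polynomial-time algorithm distinguishes independent pairs $(g,\langle g,k\rangle+e)$ from uniform pairs with non-negligible advantage. Here $g$ is uniform and $e$ is Bernoulli$(\tau)$.

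A family of data distributions from one model, indexed by $k\in\{0,1\}^\lambda$, is called *hard* if its Bayes risks are negligible while every learner running in time polynomial in $\lambda$ has expected risk, averaged over $k$, at least $1/2$ minus a negligible quantity.

**Theorem 3** *Fix $q\in[0,1)$.*

1. *If $q<q_c$, then for every tractable grid model and every additive loss there is one learner that succeeds for all $q$-dominated mechanisms, in time polynomial in $\lambda$, $1/\epsilon$ and $\log B$.*
2. *If $q>q_c$ and one-way functions exist, then some tractable grid model has a hard family with $B=\lambda^{O(\log\lambda)}$ and $p(z\mid x)=\mu_q(z)$.*
3. *If $q>q_c$ and LPN is hard, then some tractable grid model has a hard family with $B=2\lambda$ and $p(z\mid x)=(1+O(1/\lambda))\,\mu_q(z)$, uniformly in $k$, $x$ and $z$.*

*The models in parts 2 and 3 do not depend on $q$. They use $2\cdot60^6$ labels and the Hamming loss on one bit of each label.*

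The mechanisms in part 3 are $q'$-dominated for every $q'>q$ and all large $\lambda$. Hence the class of mechanisms in part 1 contains hard instances at every rate above $q_c$.

Two standard arguments, given in the appendix, show what the lower bounds mean. The second uses the reweighting of Franc and Yermakov (2021).

**Proposition 4** *Fix any $q<1$, a tractable grid model and a $q$-dominated mechanism.*

*(a) A learner with unlimited time and no knowledge of the mechanism succeeds with $\mathrm{poly}(\lambda,1/\epsilon,\log B)$ examples.*

*(b) A learner given the probabilities $\pi_{uv}(x)=p(z_u=z_v=1\mid x)$, $uv\in\mathcal E$, succeeds in time $\mathrm{poly}(\lambda,1/\epsilon,B)$.*

Under the two cryptographic assumptions, efficient learning of all tractable grid models is thus classified as follows.

| | Time polynomial in $B$ | Time polynomial in $\log B$ |
|---|---|---|
| Known mechanism | possible for every $q<1$ | threshold at $q_c$ |
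| Unknown mechanism | threshold at $q_c$ | threshold at $q_c$ |

Part 1 relies on a standard bound for maximum likelihood, also proved in the appendix.

**Lemma 5** *Let $\varphi_w(o\mid s)$, $w\in\mathcal W$, be conditional distributions whose finite supports do not depend on $w$. Suppose that on these supports $\log\varphi_w$ is $D$-Lipschitz in $w$ for the maximum norm, with $D\ge2$. Given $m$ i.i.d. pairs $(s,o)$ with conditional law $\varphi_{w^*}$, let $\hat w$ maximize their total log-likelihood over $\mathcal W$ within an additive $1$. Then, for a fresh $s$ and an absolute constant $C_0$,*

$$\mathbb E\,\mathrm{TV}\big(\varphi_{\hat w}(\cdot\mid s),\varphi_{w^*}(\cdot\mid s)\big)\le\eta(m):=C_0\sqrt{\frac{d\log(BDm)}m}.$$

All marginals and conditionals of (1) satisfy the assumption with $D=2d|\mathcal E|$. Our plan is to learn how to fill every small hole, so accurately that an entire completed training set can be coupled with a supervised one.

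PROOF OF THEOREM 3, PART 1: Choose a polynomial $m_2$ with $\eta(m_2)\le\epsilon/8$, and put $\delta=\epsilon/(8m_2)$. By domination and (4), there is $K=O(\log(|\mathcal V|/\delta))$ such that an example has a hole of more than $K$ pixels with probability at most $\delta/2$.

Let $\mathcal C$ consist of the side-connected sets of at most $K$ pixels. Each is the range of a walk with fewer than $2K$ steps, so $|\mathcal C|\le|\mathcal V|16^K$. Thus $|\mathcal C|$, $|\mathcal Y|^K$ and $(1-q)^{-5K}$ are all polynomial. Choose a polynomial $m_1$ with

$$|\mathcal C|\,(1-q)^{-5K}\,\eta(m_1)\le\delta/2.$$

*Step 1: local fits.* Draw $m_1$ examples. For $C\in\mathcal C$, let $\partial C$ be the set of its outer neighbours, and let $I_C$ indicate that all of $C\cup\partial C$ is annotated. Find $w_C\in\mathcal W$ maximizing, within $1$, the sum of $\log p_w(y_C\mid x,y_{\partial C})$ over the examples with $I_C=1$.

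This objective is concave, and it can be evaluated by summing over at most $|\mathcal Y|^K$ labellings. The ellipsoid method maximizes it in polynomial time, with polynomial dependence on $\log B$ (Grötschel et al., 1988). Define

$$\Delta_C(x,y)=\mathrm{TV}\big(p_{w_C}(y_C\mid x,y_{\partial C}),\,p_{w^*}(y_C\mid x,y_{\partial C})\big).$$

Apply Lemma 5 with $(s,o)=((x,y_{\partial C}),y_C)$ when $I_C=1$, and with both entries blank otherwise. By (3) this conditional model is correctly specified, so $\mathbb E[I_C\Delta_C]\le\eta(m_1)$ on a fresh example. Since $|C\cup\partial C|\le5K$, domination and (3) give $\mathbb P(I_C=1\mid x,y)\ge(1-q)^{5K}$. Consequently

$$\sum_{C\in\mathcal C}\mathbb E\,\Delta_C\le\delta/2.\tag{6}$$

*Step 2: completion.* Draw $m_2$ fresh examples. If any hole has more than $K$ pixels, set $\hat w=0$ and skip to the output. Otherwise fill each hole $C$ independently from $p_{w_C}(y_C\mid x,y_{\partial C})$.

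By (3) and the Markov property, the true missing labels given $(x,a)$ are independent across holes, with laws $p_{w^*}(y_C\mid x,y_{\partial C})$. Couple the filled labels with the true ones, hole by hole. By (6) and the choice of $K$, each example fails to be completed to its true labelling with probability at most $\delta$. The completed set therefore equals an i.i.d. supervised sample with probability at least $1-\epsilon/8$.

*Step 3: global fit.* Let $\hat w$ maximize, within $1$, the log-likelihood of the completed examples. These examples are admissible, the objective is concave, and tractability lets us evaluate it. The ellipsoid method applies again. Lemma 5 and the coupling give

$$\mathbb E\,\mathrm{TV}\big(p_{\hat w}(\cdot\mid x),p_{w^*}(\cdot\mid x)\big)\le\epsilon/4.$$

Output $h_{\hat w}$ with $s=\lceil4|\mathcal T|^2/\epsilon^2\rceil$. It succeeds by (2). ■

## 5. Hardness above the threshold

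Both lower bounds rest on the next lemma, which is proved in the appendix. It stores a computation in a labelling so that an annotation reveals only a random subset of the outputs.

**Lemma 6** *Let $F(x,r)=(b,c)\in\{0,1\}\times\{0,1\}^M$ be computable in time polynomial in $\lambda$, where $x$ and $r$ are bit strings of fixed polynomial lengths. There are a grid of polynomial side, polynomial-time constraints $\kappa_e$ over $2\cdot60^6$ labels, and distinct pixels $v_1,\dots,v_M$ in the first column with the following properties. Each label carries a bit called its colour.*

1. *For every $x$ there is a polynomial-time bijection $(r,\omega)\mapsto y(x,r,\omega)$ onto the admissible labellings. Here $\omega$ ranges over a product $\Omega$ of sets of bounded size, which does not depend on $x$ or $r$. In $y(x,r,\omega)$, every pixel has colour $b$, and $c_t$ is a fixed function of the label at $v_t$.*
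2. *There are a class of regular masks, sets $J(z)\subseteq\{1,\dots,M\}$ and a randomized algorithm $\mathrm{Sim}$, all computable in polynomial time, such that for all $x,r$ and all regular $z$, the output of $\mathrm{Sim}(x,z,b,c_{J(z)})$ has the law of $\alpha(y(x,r,\omega),z)$ for uniform $\omega$.*
3. *For each $q\in(q_c,1)$ there is $\theta>0$ such that, under $\mu_q$ and for large $\lambda$, the mask is irregular with negligible probability, and the events $t\notin J(z)$ are independent, each with probability at least $\theta$.*

We call the outputs in $J(z)$ *exposed* and the others *hidden*.

The lemma alone does not give hardness. The parameter must act on the computation through local features, and every feature is regularly observed. We let it act through a sum whose terms can be seen individually, but which is almost never seen in full.

Let $N$ be odd, let $\Lambda\ge1$, and put $S=(N(2^\Lambda-1)-1)/2$. Write $r=(u,r')$ with $u\in\{0,1\}^\lambda$. In both constructions, $b$ depends only on $(x,u)$, and $c$ lists the binary digits of integers $s_{ji}\in\{0,\dots,2^\Lambda-1\}$ such that, for all $x$ and $r$,

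$$\sum_{i=1}^Ns_{ji}=S+u_j,\qquad j=1,\dots,\lambda.\tag{7}$$

The integers with first index $j$ form *block* $j$.

Take $d=\lambda$, and let coordinate $j$ of $\Psi$ be $2^{-\Lambda}\sum_is_{ji}$. Each digit $c_t$ contributes a term in $[0,1]$, which we place on the edge joining $v_t$ to its right neighbour. By (7) and Lemma 6,

$$Z(w,x)=|\Omega|\,2^{|r'|}\prod_{j=1}^\lambda e^{2^{-\Lambda}Sw_j}\big(1+e^{2^{-\Lambda}w_j}\big).$$

Under $p_w$, the bits $u_j$ are independent with log-odds $2^{-\Lambda}w_j$, and $(r',\omega)$ is uniform and independent of them. Hence the model is tractable.

For a key $k\in\{0,1\}^\lambda$, set

$$w_j^*=\lambda2^\Lambda(2k_j-1),\qquad B=\lambda2^\Lambda.\tag{8}$$

Then $u=k$ except with probability at most $\lambda e^{-\lambda}$. We take $\mathcal T=\{0,1\}$ and let $\ell_v$ be the 0/1 loss for the colour. The Bayes risk is then at most $\lambda e^{-\lambda}$.

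### 5.1. Independently missing labels

With large summands, the hidden digits mask a unit shift of the sum. Kou et al. (2026, Remark 5.2) use a related additive masking for erased inputs.

PROOF OF THEOREM 3, PART 2: One-way functions yield a pseudorandom function family $f_u\colon\{0,1\}^\lambda\to\{0,1\}$, $u\in\{0,1\}^\lambda$ (Goldreich et al., 1986; Håstad et al., 1999). That is, $f_u(x)$ is efficiently computable, and for uniform $u$ no polynomial-time algorithm distinguishes an oracle for $f_u$ from a random function. Let $x$ be uniform and $b=f_u(x)$. Put $N=2\lambda+1$, $\Lambda=\lceil\log_2^2\lambda\rceil$ and $A=2^\Lambda$.

*The blocks.* For $\beta\in\{0,1\}$, let $\nu_\beta$ be uniform on the vectors in $\{0,\dots,A-1\}^N$ with sum $S+\beta$. The sum of $N$ independent uniform entries has a log-concave law, symmetric about $S+1/2$. It therefore takes the values $S$ and $S+1$ with a common probability $\gamma\ge1/(NA)$.

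To sample $\nu_\beta$, draw $N-1$ entries uniformly and accept if the required last entry is in range. A trial succeeds with probability $A\gamma\ge1/N$. For block $j$, the function $F$ uses $r'$ to make $\lambda N$ trials with $\beta=u_j$. If all fail, it outputs a fixed vector with the correct sum. Thus (7) always holds, and the block is within TV distance $e^{-\lambda}$ of $\nu_{u_j}$.

*The exposed digits.* By Lemma 6, except with negligible probability, the mask is regular and every block has at least two hidden digits in every binary position. Fix such a mask and one block.

For independent uniform digits, let $W$ be the contribution of the hidden digits to the sum. Then $W=U+U'+W'$ with independent terms, where $U$ and $U'$ are uniform on $\{0,\dots,A-1\}$. The probabilities of consecutive integers differ by at most $A^{-2}$ for $U+U'$, and hence also for $W$.

Suppose that $m$ digits are exposed. Under $\nu_\beta$, a pattern of them contributing $t$ to the sum has probability $2^{-m}\,\mathbb P(W=S+\beta-t)/\gamma$. The laws of the exposed digits under $\nu_0$ and $\nu_1$ thus have TV distance at most $A^{-2}/\gamma\le N/A$, which is negligible.

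*The reduction.* Draw $c^0$ by running the block samplers with $u=0$, and draw $z\sim\mu_q$. We have shown that an example with key $k$ is within negligible TV distance of

$$\big(x,\ \mathrm{Sim}(x,z,f_k(x),c^0_{J(z)})\big).$$

Given a function oracle, generate examples in this way and run the learner. Then compare its prediction, at a fresh input and a uniform pixel, with the oracle's value.

For the oracle $f_k$, the probability of disagreement is the learner's expected risk, up to a negligible term. For a random function it is $1/2$, up to a negligible term. Pseudorandomness gives the claim. ■

### 5.2. Polynomial weights and an unknown mechanism

With $\Lambda=1$, the exposed digits carry an inverse-polynomial bias towards $k$, and Proposition 4(b) detects it. We cancel this bias by a slight change of the mechanism. Condition (3) forbids the mechanism to look at the labels, so we place an encrypted copy of the digits in the input. The digits themselves depend on the key. We handle this by the key-dependent encryption technique of Applebaum et al. (2009).

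PROOF OF THEOREM 3, PART 3: Put $\Lambda=1$ and $N=2\lambda^6+1$, so that $S=(N-1)/2$.

*The model.* A bit $\beta$ is encrypted under $k$ as $\lambda$ independent pairs $(g,\langle g,k\rangle+e+\beta)$. To decrypt with a key $u$, add $\langle g,u\rangle$ to the second entry of each pair and take the majority, breaking ties by a fixed rule. For $u=k$ this fails with probability $e^{-\Omega(\lambda)}$.

An input $x$ consists of $1+\lambda N$ ciphertexts. The function $F(x,u)$ decrypts them with $u$ to obtain $(b,c)$. It replaces any block violating (7) by a fixed block satisfying it. The string $r'$ is empty.

*A tilted law.* Let $\nu_k$ be uniform on the strings $c$ whose block $j$ has $S+k_j$ ones for every $j$. Call $(z,c_{J(z)})$ the *view*. Let $h_j$ be the number of hidden digits in block $j$, and let $t_j$ be $S$ minus the number of exposed ones in that block. The view is *typical* if, for all $j$,

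$$h_j\ge\theta N/2\qquad\text{and}\qquad|t_j-h_j/2|\le N^{2/3}.$$

Under $\mu_q\otimes\nu_k$, the view is atypical with negligible probability, uniformly in $k$. The first condition follows from Lemma 6 and the Chernoff bound. For the second, given $z$, the variable $t_j+k_j$ is hypergeometric with mean within $1/2$ of $h_j/2$, so Hoeffding's inequality applies.

On typical views, define

$$\rho_k(z,c)=\prod_{j:\,k_j=1}\frac{t_j+1}{h_j-t_j},$$

and put $\rho_k=1$ on the others. Each factor is $1+O(N^{-1/3})=1+O(\lambda^{-2})$. Hence $\rho_k=1+O(1/\lambda)$ everywhere. Let $Q_k(z,c)$ be the probability distribution proportional to $\mu_q(z)\nu_k(c)\rho_k(z,c)$.

Since $\binom NS=\binom N{S+1}$, the unnormalized mass of a typical view is

$$\mu_q(z)\,\rho_k\prod_j\frac{\binom{h_j}{t_j+k_j}}{\binom NS}=\mu_q(z)\prod_j\frac{\binom{h_j}{t_j}}{\binom NS}.\tag{9}$$

The right side is the probability of that view under $\mu_q\otimes\nu_0$, where $0$ is the zero key. Atypical views have negligible mass under both measures. Therefore the laws of the view under $Q_k$ and under $\mu_q\otimes\nu_0$ have negligible TV distance.

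Moreover, $\rho_k$ depends only on the view. Given the view, the hidden digits under $Q_k$ are thus independent across blocks, and uniform subject to having $t_j+k_j$ ones in block $j$.

*The data distribution.* Draw $c$ from its marginal under $Q_k$, draw a uniform bit $b$, and let $x$ encrypt $(b,c)$ under $k$. For any input $x$, let $c(x)$ be the digits obtained by decrypting with $k$. Define

$$p(z\mid x)\propto\mu_q(z)\,\rho_k(z,c(x)).$$

This mechanism is $(1+O(1/\lambda))\mu_q(z)$, as required. Generate the labels according to (3) and (8).

Except with negligible probability, decryption is correct, $u=k$, and $z$ is regular. Up to negligible TV distance, an example is therefore produced by drawing $(z,c)\sim Q_k$ and $b$, encrypting $(b,c)$, and running $\mathrm{Sim}(x,z,b,c_{J(z)})$.

*The reduction.* We produce such examples from an LPN oracle without knowing $k$.

1. Draw a uniform $b$ and $(z,c^0)\sim\mu_q\otimes\nu_0$. Abort if the view is atypical or $z$ is irregular. This has negligible probability.
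2. In each block $j$, choose a uniform hidden position where $c^0$ is zero. Let $c$ be $c^0$ with $k_j$ written at that position. Given the view, $c$ has exactly its conditional law under $Q_k$.
3. Encrypt each known bit by adding it to the second entries of fresh oracle pairs. Encrypt $k_j$ by adding the $j$th unit vector $1_j$ to the first entries of fresh oracle pairs. This is valid because $\langle g,k\rangle+e=\langle g+1_j,k\rangle+e+k_j$.
4. Run Sim, which needs only $x$, $z$, $b$ and $c_{J(z)}=c^0_{J(z)}$.

Run the learner on these examples. Generate one more input in the same way, and compare the prediction at a uniform pixel with the bit $b$ of that input.

With an LPN oracle, the probability of disagreement is the learner's expected risk, up to a negligible term. With uniform pairs, the test input is independent of $b$, so this probability is $1/2$ unless we abort. Hardness of LPN gives the claim. ■

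## 6. Conclusions

For tractable conditional random fields on the grid, the annotation mechanism is statistically ignorable at every missing rate below one. It is computationally ignorable below the site percolation threshold and, under LPN, not above it. Without a polynomial bound on the weights, the same threshold governs even independently missing labels.

The algorithm assumes a correctly specified model, and the degree of its running time depends on $q$ and $|\mathcal Y|$. The lower bounds concern worst-case models with a large fixed label set. Tractability refers to inference without clamped labels, which is all that supervised training and prediction need. The critical point $q=q_c$, binary labels and higher-dimensional lattices remain open.

## Appendix A. Proofs

We first prove the encoding lemma and then the two statistical statements.

PROOF OF LEMMA 6:

*Step 1: equations over a group.* Let $G=A_5$, a simple non-abelian group of order 60. Every function $G^s\to G$ can be written as a product of its arguments and constants (Maurer and Rhodes, 1965).

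Fix $\sigma\in G\setminus\{1\}$ and represent a bit $\beta$ by $\sigma^\beta$. Fix also a map $\chi\colon G\to\{0,1\}$ taking each value 30 times. Products of constant length then compute $X\mapsto\sigma^{\chi(X)}$ and the NAND of two represented bits.

We convert a circuit for $F$ into variables $X_1,\dots,X_R\in G$ of three kinds.

- A *free* variable is unrestricted. There is one for each bit of $r$, and that bit is its image under $\chi$.
- A *public* variable equals a constant or a represented bit of $x$.
- A *derived* variable satisfies $X_j=\big(\prod_{i\in I_j}X_i\big)^{-1}$ for some $I_j\subseteq\{1,\dots,j-1\}$. Products are taken in increasing order of the index.

To multiply earlier variables $X$ and $Y$, append $Y^{-1}$, then $X^{-1}$, then the inverse of the product of these two. Copying takes two inversions. Thus a polynomial $R$ suffices to represent $b,c_1,\dots,c_M$ by distinct derived variables, called the *output* variables. By padding, assume $R\ge\lambda$. For every $x$, each $r$ corresponds to exactly $30^{|r|}$ solutions $X$.

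*Step 2: labels.* Put $L=8R$ and $n=RL$. View the pixels as unit squares with corners in $\{0,\dots,n\}^2$. A *height function* $H$ maps the corners to $G\times G$, with $H(0,0)$ the identity. Its *increment* along a unit edge from $\xi$ to $\xi'$, directed rightwards or upwards, is $H(\xi)^{-1}H(\xi')$.

A label consists of a colour and three elements of $G\times G$. These are read as the values $H(\xi)^{-1}H(\xi')$, where $\xi$ is the lower left corner of the pixel and $\xi'$ runs over its other corners. There are $2\cdot60^6$ labels.

We require neighbouring pixels to agree on the colour and on the increment along their common side. The oriented product of increments around each pixel is the identity, and the image is simply connected. Hence labellings satisfying these constraints correspond bijectively to pairs consisting of a colour and a height function.

*Step 3: wiring.* Draw the horizontal and vertical lines at coordinates $0,L,\dots,RL$, each family numbered $0,\dots,R$. They cross at *nodes*, which cut them into closed *segments* of length $L$. Row $i$ lies between horizontal lines $i-1$ and $i$. On each segment, restrict all increments to a subgroup $\Gamma$, as follows.

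| Segment | $\Gamma$ |
|---|---|
| on horizontal line $0$ or $R$ | $\{1\}\times\{1\}$ |
| on any other horizontal line | $\{1\}\times G$ |
| on vertical line $j\ge1$ in row $i$, where $X_j$ is derived and $i\in I_j\cup\{j\}$ | $\{(g,g):g\in G\}$ |
| any other vertical segment | $G\times\{1\}$ |

If $X_i$ is public or an output, call the segment of vertical line $0$ in row $i$ a *terminal*. Its *middle edge* runs from $(0,m_i)$ to $(0,m_i+1)$, where $m_i=(i-\frac12)L$. This edge divides the corners on the terminal into a lower and an upper *half*.

Require all increments on a terminal, except the middle one, to be the identity. For a public variable, require the first coordinate of the middle increment to have its prescribed value. At the pixel containing the middle edge for $b$, require the colour to be $1$ exactly when that increment is $(\sigma,1)$. Let $v_t$ be the pixel containing the middle edge for $c_t$. Every constraint of this step involves a single label, so it can be included in an incident $\kappa_e$.

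*Step 4: admissible labellings.* The first coordinate of $H$ is constant on each horizontal line. All vertical segments in row $i$ therefore have the same total increment in this coordinate. Call it $X_i$. On a terminal in row $i$, the middle increment is $(X_i,1)$.

The second coordinate of $H$ is the identity along the bottom, left and top boundaries. If $X_j$ is derived, multiplying the second coordinates of the increments up vertical line $j$ gives

$$\prod_{i\in I_j\cup\{j\}}X_i=1.$$

So $X$ solves the system of Step 1. Conversely, a solution $X$ determines the heights at the nodes as partial products up the vertical lines. These heights satisfy $H(P)^{-1}H(P')\in\Gamma$ on every segment $PP'$.

Given the heights at the nodes, the remaining heights are chosen independently:

- a corner on no line may take any value in $G\times G$;
- an interior corner of a non-terminal segment $PP'$ may take any value in the coset $H(P)\Gamma=H(P')\Gamma$;
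- a corner on a terminal has the height of the node in its half.

The number of choices does not depend on $x$ or $X$. Let $\omega$ index these choices, together with the 30 choices for each free variable. This proves property 1.

*Step 5: simulation.* Distances are taken in the maximum norm. Call $z$ *regular* if the corners of every patch form a set of diameter less than $L/8$. Call the terminal in row $i$ *exposed* if the box

$$[0,L/4]\times[m_i-L/4,\;m_i+L/4]$$

contains a corner-connected set of annotated pixels that touches both halves of the terminal. Let $J(z)$ consist of those $t$ for which the terminal of $c_t$ is exposed.

Fix a regular mask. For each patch, with corner set $U$, choose a node $P$ as follows.

- If $U$ meets no segment, take any node.
- If $U$ meets at least two segments, two of them share a node $P$, and $U$ lies within $L/4$ of $P$. Then $U$ meets only segments incident to $P$, and it meets terminals only in the halves containing $P$.
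- If $U$ meets exactly one segment, then $U$ contains no node. Let $P$ be an endpoint of the segment. On a terminal, take the endpoint in the half that $U$ meets. If $U$ meets both halves, take the lower endpoint. In this last case the patch lies in the box, so the terminal is exposed.

Put $H'(\xi)=H(P)^{-1}H(\xi)$ for $\xi\in U$. Different patches have disjoint corner sets. By Step 4, given $X$, all the variables $H'(\xi)$ are independent, with the following laws:

- uniform on $G\times G$ if $\xi$ is on no line;
- uniform on $\Gamma$ if $\xi$ is interior to a non-terminal segment;
- the identity at $P$ and on the half of a terminal containing $P$;
- $(X_i,1)$ on the other half of a terminal in row $i$.

Only the last case involves $X$, and it occurs only at exposed terminals. There $X_i$ is determined by $x$, $b$ and $c_{J(z)}$. Thus Sim can sample $H'$. Within a patch, $H'(\xi)^{-1}H'(\xi')=H(\xi)^{-1}H(\xi')$, so $H'$ and $b$ determine all annotated labels. This proves property 2.

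*Step 6: percolation.* Let $q>q_c$. An irregular mask has a patch of at least $L/8=R$ pixels. By (5), this has probability at most $n^2C_qe^{-c_qR}$, which is negligible. The boxes of different terminals contain disjoint sets of pixels, so the exposure events are independent.

Choose a constant $s_0$ with $\sum_{s>s_0}2C_qe^{-c_qs}\le1/2$. For the terminal in row $i$, consider two events.

- The $s_0+1$ pixels having a corner $(0,m_i+s)$ with $1\le s\le s_0$ are all missing.
- For no $s>s_0$ does a pixel with corner $(0,m_i+s)$ lie in a patch of at least $s$ pixels.

The first has probability $q^{s_0+1}$. The second has probability at least $1/2$ by (5). A corner-connected set touching both $(0,m_i+s)$ and the lower half has at least $s$ pixels, so the two events together exclude exposure. Both are preserved when more pixels go missing, and such events are positively correlated under $\mu_q$ by the Harris inequality. Property 3 follows with $\theta=q^{s_0+1}/2$. ■

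PROOF OF LEMMA 5: Let $\mathcal N\subset\mathcal W$ be a $1/(Dm)$-net in the maximum norm with $|\mathcal N|\le(3BDm)^d$. Define

$$A(w)=1-\mathbb E_s\sum_o\sqrt{\varphi_w(o\mid s)\varphi_{w^*}(o\mid s)},\qquad T(w)=\prod_{i=1}^m\sqrt{\frac{\varphi_w(o_i\mid s_i)}{\varphi_{w^*}(o_i\mid s_i)}}.$$

For fixed $w$, we have $\mathbb E\,T(w)=(1-A(w))^m\le e^{-mA(w)}$.

Let $\bar w\in\mathcal N$ be nearest to $\hat w$. Its log-likelihood is at least that of $w^*$ minus $2$, so $T(\bar w)\ge e^{-1}$. Hence

$$\mathbb E\,e^{mA(\bar w)}\le e\sum_{w\in\mathcal N}e^{mA(w)}\,\mathbb E\,T(w)\le e|\mathcal N|.$$

Jensen's inequality gives $\mathbb EA(\bar w)\le(1+\log|\mathcal N|)/m$. The TV distance between $\varphi_{\bar w}$ and $\varphi_{w^*}$, averaged over $s$, is at most $\sqrt{2A(\bar w)}$. The distance between $\varphi_{\hat w}$ and $\varphi_{\bar w}$ is at most $1/m$. The triangle inequality and a second use of Jensen's inequality finish the proof. ■

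PROOF OF PROPOSITION 4: (a) Apply Lemma 5 with $s=(x,z)$ and with $o$ the annotated labels. By (3), their conditional law is a marginal of $p_{w^*}(\cdot\mid x)$. Every pixel is annotated with probability at least $1-q$ given $x$. Each single label marginal therefore has expected TV error at most $\eta(m)/(1-q)$. Now use (2).

(b) The function $w\mapsto\mathbb E_x\,\mathrm{KL}\big(p_{w^*}(\cdot\mid x)\,\|\,p_w(\cdot\mid x)\big)$ is convex and vanishes at $w^*$. Given an example, draw $y'\sim p_w(\cdot\mid x)$. By (3), the vector

$$\Psi(x,y')-\sum_{uv\in\mathcal E}\frac{z_uz_v}{\pi_{uv}(x)}\Psi_{uv}(x,y_u,y_v)$$

is an unbiased estimate of the gradient. Domination gives $\pi_{uv}\ge(1-q)^2$, so its Euclidean norm is at most $2\sqrt d\,|\mathcal E|/(1-q)^2$.

After $m$ steps, the averaged iterate of projected stochastic gradient descent on $\mathcal W$ has expected objective $O\big(Bd|\mathcal E|(1-q)^{-2}m^{-1/2}\big)$ (Shalev-Shwartz and Ben-David, 2014, Chapter 14). Pinsker's inequality and (2) give the claim. ■
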